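# Two-component conditional mixtures of Gaussian type: Adaptive inference and optimal rate exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hohmann and Holzmann (2013) estimate a two-component mixture whose weights depend on covariates by using one high frequency and one extreme quantile. We study components of *Gaussian type*, whose characteristic functions obey a Gaussian bound in the complex plane that is sharp on both axes. One component is assumed to be both smoother and heavier-tailed than the other. From quotients of Hermite coefficients we construct estimators that do not use the unknown smoothness and tail indices and are asymptotically normal without bias. Their rates have explicit exponents, which are minimax optimal and strictly exceed the worst-case exponents of the earlier estimators on the same classes. If the components are normal convolutions of arbitrary compactly supported laws, with unknown and unequal normal variances, the rate is $n^{-1/2+o(1)}$. The earlier exponents tend to zero as these variances approach each other. For other components with regularly decaying characteristic functions, we prove a limit theorem at a data-driven frequency without moment conditions.

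**Keywords and phrases:** Adaptive estimation, conditional mixture, Hermite function, minimax rate.

**AMS subject classifications:** 62G05, 62G20, 62C20.

## 1. Introduction

A population made up of two unobserved groups cannot be decomposed from the law of one outcome $Y$ without further restrictions. A covariate $Z$ helps if it shifts the proportions of the groups but not the law of $Y$ within them, so that

$$
F(y|z)=(1-\lambda(z))F_0(y)+\lambda(z)F_1(y). \tag{1.1}
$$

The bivariate mixture of Hall and Zhou (2003) has this form. The model is only partially identified (Henry, Kitamura and Salanié, 2014): two real parameters, called $\xi$ and $\zeta$ below, remain free. Henry, Kitamura and Salanié (2010) and Jochmans, Henry and Salanié (2017) determine them by assuming that the components dominate opposite tails.

To cover scale mixtures, Hohmann and Holzmann (2013, henceforth HH) brought in the characteristic functions $\tilde F_j$. Their conditions C1 and C3 are

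$$
\lim_{y\to-\infty}F_1(y)/F_0(y)=0,\qquad \lim_{t\to\infty}\tilde F_0(t)/\tilde F_1(t)=0 .
$$

They estimate $\zeta$ from distribution functions at an extreme quantile, and $\xi$ from characteristic functions at a high frequency. Their main results, Proposition 4 and Theorems 5, 6 and 9, yield asymptotic normality when these levels are tuned to satisfy a condition on the unknown bias. For centered normal components with variance ratio $r<1$, that condition limits the rates to $n^{-(1-r)/2}$ for $F_0$ and to $n^{-(1-r)/(2-r)+o(1)}$ for $F_1$.

We improve these results on a nonparametric class, the mixtures of Gaussian type, which contains the normal scale mixtures and the skew-normal example of HH. We find the minimax rate exponents for both components and for the weights. They are attained by one procedure that does not know the indices of the class, and this procedure also gives uniformly valid confidence bands. For every choice of indices, the exponents exceed the worst-case exponents of the earlier estimators. In the normal example both equal $1/2$ for every $r<1$.

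The gain comes from using smoothness and light tails together. Hermite functions can do this, whereas a single frequency uses only smoothness and a single quantile uses only the tails.

The scope of these results has three limits. Gaussian type does not follow from C1 and C3, although it covers some mixtures that violate C3. Rates are determined up to factors $n^{o(1)}$. Finally, the results are asymptotic and rest on slowly converging pilot estimates, so we make no finite-sample claim.

Several lines of work are related. Kitamura and Laage (2018) identify mixtures of regressions through the tails of characteristic and moment generating functions. Kalavasis et al. (2026) separate components by their Fourier decay. Aragam and Tai (2023) use Hermite expansions to learn normal convolutions with a common variance and disjoint mixing supports, without covariates. Hermite perturbations give lower bounds for normal mixtures in Kim (2014) and Polyanskiy and Wu (2021). The link between growth in the complex plane and decay of Hermite coefficients is classical; see Janssen and van Eijndhoven (1990) and Vemuri (2008). Our sharpness conditions play the part that self-similarity plays in Giné and Nickl (2010).

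Section 2 introduces the class. Section 3 contains the estimators, the main theorem and the lower bound. Section 4 provides the tools, together with a result for components that are not of Gaussian type. The proofs are in the appendix.

## 2. Conditional mixtures of Gaussian type

We identify a law with its distribution function. We write $Hg=\int g\,dH$ and $\tilde H(z)=\int e^{izy}\,dH(y)$, and $\phi_v$ is the $\mathcal N(0,v)$ density. The notation $x_n=n^{\alpha+o(1)}$ means that $\log x_n/\log n-\alpha\to0$.

### 2.1. Model and examples

For $L\ge2$ put $\omega(x)=L(1+x)^{2-1/L}$. Given $0<a\le b$, let $\mathcal G(a,b,L)$ consist of the laws $H$ with entire characteristic function such that, for all $t,u\in\mathbb R$ and $x\geq0$,

- **G1.** $\log|\tilde H(t+iu)|\le (bu^2-at^2)/2+\omega(|t+iu|)$,
- **G2.** $\log\sup_{t\ge x}|\tilde H(t)|\ge -ax^2/2-\omega(x)$,
- **G3.** $\log H\cosh(x\,\cdot)\ge bx^2/2-\omega(x)$.

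We then say that $H$ has *Gaussian type* $(a,b)$. For large $x$, G1 shows that the supremum in G2 is attained in $[x,2x]$. Hence

$$
\log\max_{[x,2x]}|\tilde H|=-\frac{ax^2}{2}+o(x^2),\qquad \log H\cosh(x\,\cdot)=\frac{bx^2}{2}+o(x^2) \tag{2.1}
$$

as $x\to\infty$, uniformly in $H$ and in $1/L\le a\le b\le L$. Thus $a$ measures smoothness and $b$ measures tail weight.

**Example 1.** The following laws have Gaussian type.

1. $\mathcal N(0,a)*\mu$ has type $(a,a)$ for every compactly supported law $\mu$.
2. A finite normal mixture has type $(a,b)$, where $a$ and $b$ are its smallest and largest variances.
3. The skew-normal law with scale $\sigma$ and shape $\alpha$ has type $(\sigma^2/(1+\alpha^2),\sigma^2)$.

The map $y\mapsto\sigma y+\nu$ turns type $(a,b)$ into $(\sigma^2a,\sigma^2b)$. $\square$

In model (1.1) let $\pi(B)=E(\lambda(Z)\mid Z\in B)$. Fix disjoint Borel sets $B_0,B_1$ and put $\pi_i=\pi(B_i)$. Let $\mathcal M(L)$ be the class of models that satisfy the following two assumptions.

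**A1.** $\mathrm P(Z\in B_i)\ge1/L$ and $1/L\le\pi_i\le1-1/L$ for $i=0,1$, and $|\pi_1-\pi_0|\ge1/L$.

**A2.** $F_j\in\mathcal G(a_j,b_j,L)$ for $j=0,1$, where $b_0\le L$ and $\min(a_1,\ a_0-a_1,\ b_0-b_1)\ge1/L$.

These classes increase with $L$. Two affine images of a law of Gaussian type with unequal scales satisfy A2 for large $L$. So does the pair $F_0=\mathcal N(0,2)$, $F_1=\mathcal N(0,1)*U[-1,1]$, for which C3 fails because $\tilde F_1$ has arbitrarily large zeros.

### 2.2. Identification

Let $P_i=(1-\pi_i)F_0+\pi_iF_1$ be the law of $Y$ given $Z\in B_i$, and set

$$
\eta_0=\xi=\frac{\pi_1}{\pi_0},\qquad \eta_1=\zeta=\frac{1-\pi_1}{1-\pi_0},\qquad D=P_1-P_0 .
$$

As in Henry, Kitamura and Salanié (2010),

$$
P_1-\eta_jP_0=(1-\eta_j)F_j,\qquad \pi(B)=\frac{1-\zeta}{\xi-\zeta}\big(1-(1-\xi)\Lambda(B)\big), \tag{2.2}
$$

where $\Lambda(B)$ is defined by $F(\cdot|B)-P_0=\Lambda(B)D$. The identification argument of HH carries over with small changes.

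**Proposition 2.** *Assume A1 and A2, and let $t_x$ maximize $|\tilde P_0|$ on $[x,2x]$. Then*

$$
\xi=\lim_{x\to\infty}\operatorname{Re}\frac{\tilde P_1(t_x)}{\tilde P_0(t_x)},\qquad \zeta=\lim_{x\to\infty}\frac{P_1\cosh(x\,\cdot)}{P_0\cosh(x\,\cdot)}. \tag{2.3}
$$

*In particular, $F_0$, $F_1$ and $\pi$ are identified within $\bigcup_L\mathcal M(L)$.*

## 3. Estimation

The rates are expressed through $\ell(v)=v/(2b_0-v)$. Put

$$
\kappa_j=\sqrt{\frac{\ell(a_j)}{\ell(b_j)}}\in(0,1],\qquad \tau_0=\frac{\ell(a_1)}{\ell(a_0)},\qquad \tau_1=\frac{\ell(b_1)}{\ell(b_0)},\qquad A_j=\operatorname{artanh}(\tau_j\kappa_j).
$$

Then $0<\tau_j<1$. With $\operatorname{artanh}1=\infty$, define

$$
\theta_j=\frac12\left(1-\frac{\operatorname{artanh}(\tau_j\kappa_j)}{\operatorname{artanh}\kappa_j}\right)\in(0,1/2]. \tag{3.1}
$$

In particular, $\theta_j=1/2$ exactly when $a_j=b_j$.

### 3.1. Estimation of $\xi$ and $\zeta$

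Split $n$ i.i.d. observations of $(Y,Z)$ into two pilot samples of size $\lfloor n/\log n\rfloor$ and a main sample. Let $P_i'$, $P_i''$ and $\hat P_i$ be the respective empirical versions of $P_i$. Let $n_i$ count the main observations with $Z\in B_i$.

By (2.2), $P_1g/P_0g$ is close to $\eta_j$ if $g$ nearly annihilates $F_j$ but not $F_{1-j}$. We choose $g$ among

$$
\psi_k^{\beta,c}(y)=c^{-1/4}\,h_k\!\left(\frac{y}{\sqrt{\beta c}}\right)\exp\left(-\frac{(1-c)y^2}{4\beta c}\right),\qquad \beta,c>0,
$$

where the $h_k$ are the Hermite polynomials that are orthonormal under $\mathcal N(0,1)$. The procedure has one undersmoothing constant $\varepsilon>0$.

*Step 1.* Let $U=(\log n)^{1/3}$ and $T=(\log n)^{1/4}$. Define $\eta_0',\eta_1'$ by evaluating the expressions in (2.3) at $x=U$, with $P_i'$ in place of $P_i$ throughout. Put $F_j'=(P_1'-\eta_j'P_0')/(1-\eta_j')$ and

$$
\hat a_j=-\frac{2}{T^2}\log\max_{[T,2T]}|\tilde F_j'|,\qquad \hat b_j=\frac2{T^2}\log|F_j'\cosh(T\,\cdot)| .
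$$

*Step 2.* Let $\hat c_j$ and $\hat d_j$ be the plug-in estimates of

$$
c_j=\sqrt{\ell(a_j)\ell(b_j)},\qquad d_j=\frac1{2\operatorname{artanh}\kappa_j},
$$

where the estimate of $\kappa_j$ is truncated at $1$. Take $g_j=\psi_k^{\hat b_0,\hat c_j}$, with $k$ chosen to maximize $|P_0''\psi_k^{\hat b_0,\hat c_j}|$ subject to

$$
(\hat d_j+\varepsilon)\log n\le k\le(\hat d_j+2\varepsilon)\log n . \tag{3.2}
$$

*Step 3.* For $j,l\in\{0,1\}$ set

$$
\hat\eta_j=\frac{\hat P_1g_j}{\hat P_0g_j},\qquad \hat\Sigma_{jl}=\frac{\hat P_1(g_jg_l)/n_1+\hat\eta_j\hat\eta_l\,\hat P_0(g_jg_l)/n_0}{\hat P_0g_j\ \hat P_0g_l},\qquad \hat\sigma_j=\hat\Sigma_{jj}^{1/2}. \tag{3.3}
$$

If an expression is undefined, the estimators take arbitrary fixed values. This happens with probability tending to zero. A limit holds *uniformly* over a class if it holds along every sequence of models in that class.

**Theorem 3.**

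1. *For every $L$ there is $\varepsilon_L>0$ such that, for each fixed $\varepsilon\in(0,\varepsilon_L]$, uniformly over $\mathcal M(L)$ and $v\in\mathbb R^2\setminus\{0\}$,*

$$
\frac{v^\top(\hat\eta-\eta)}{(v^\top\hat\Sigma v)^{1/2}}\rightsquigarrow\mathcal N(0,1) \tag{3.4}
$$

   *and $\hat\sigma_j=n^{-\theta_j+\varepsilon A_j+o_P(1)}$ for $j=0,1$.*

2. *There is a non-random sequence $\varepsilon_n\to0$, not depending on $L$ or on the model, such that with $\varepsilon=\varepsilon_n$ both (3.4) and*

$$
\hat\sigma_j=n^{-\theta_j+o_P(1)},\qquad j=0,1,
$$

   *hold uniformly over every $\mathcal M(L)$.*

No condition on the bias is assumed. The sequence $\varepsilon_n$ comes from a diagonal argument and is not explicit.

### 3.2. The components and the weights

Let $\hat F_j=(\hat P_1-\hat\eta_j\hat P_0)/(1-\hat\eta_j)$ and $\hat D=\hat P_1-\hat P_0$. Estimate $\Lambda(B)$ by $(\hat F(\hat y|B)-\hat P_0(\hat y))/\hat D(\hat y)$, where $\hat F(\cdot|B)$ is the empirical conditional distribution function and $\hat y$ maximizes $|\hat D|$. Substitution into (2.2) gives $\hat\pi(B)$. It also gives an estimate $\hat J$ of the gradient $J$ of that formula with respect to $(\xi,\zeta)$.

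**Theorem 4.** *In either setting of Theorem 3, the following hold uniformly over $\mathcal M(L)$.*

1. *For $j=0,1$,*

$$
\Big\|\hat F_j-F_j-\frac{\hat\eta_j-\eta_j}{(1-\eta_j)^2}\,D\Big\|_\infty=o_P(\hat\sigma_j).
$$

   *If $q$ is the $(1-\alpha/2)$-quantile of $\mathcal N(0,1)$, the band $\hat F_j\pm q\,\hat\sigma_j\|\hat D\|_\infty/(1-\hat\eta_j)^2$ covers $F_j$ with probability tending to $1-\alpha$.*

2. *If $\mathrm P(Z\in B)$, $\pi(B)$ and $1-\pi(B)$ are bounded away from zero, then*

$$
\frac{\hat\pi(B)-\pi(B)}{(\hat J^\top\hat\Sigma\hat J)^{1/2}}\rightsquigarrow\mathcal N(0,1),
$$

   *and the denominator is of order $\max(\hat\sigma_0,\hat\sigma_1)$.*

For a fixed model, part 1 gives $\hat\sigma_j^{-1}(\hat F_j-F_j)\rightsquigarrow(1-\eta_j)^{-2}ND$ in $\ell^\infty(\mathbb R)$, with $N$ standard normal. When $B$ is the whole covariate space, part 2 concerns the mixing proportion of Hall and Zhou.

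### 3.3. Optimality

The lower bound is local. It applies to all estimators, including those that use the full covariate and know the indices.

**Theorem 5.** *Fix $j\in\{0,1\}$ and a model $\mathsf P\in\mathcal M(L)$ with $a_j<b_j$ and with $\lambda$ bounded away from $0$ and $1$. Suppose that the component densities satisfy*

$$
\inf_y f_i(y)/\phi_v(y)>0\qquad\text{for all }0<v<b_i,\quad i=0,1. \tag{3.5}
$$

*For every $\theta>\theta_j$ there are models $\mathsf P_n\in\mathcal M(L+1)$, with the same indices and the same law of $Z$, such that $\|\mathsf P_n^{\otimes n}-\mathsf P^{\otimes n}\|_{TV}\to0$, while their parameters $\eta_j^*,F_j^*,\pi^*$ satisfy*

$$
n^\theta\min\big(|\eta_j^*-\eta_j|,\ \|F_j^*-F_j\|_\infty,\ |\pi^*(B)-\pi(B)|\big)\to\infty
$$

*whenever $\mathrm P(Z\in B)>0$. Hence none of these three quantities can be estimated with error $O_P(n^{-\theta})$ under both $\mathsf P$ and $\mathsf P_n$.*

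**Example 6.** For any admissible indices, the pair

$$
F_j=\tfrac12\mathcal N(0,a_j)+\tfrac12\mathcal N(0,b_j),\qquad j=0,1, \tag{3.6}
$$

satisfies A2 and (3.5), as well as C1 and C3. Therefore, over the models in $\mathcal M(L)$ with given indices and $L$ large, the minimax exponent is $\theta_j$ for $\eta_j$ and $F_j$, and $\min(\theta_0,\theta_1)$ for the mixing proportion. This includes the case $a_j=b_j$: the value $1/2$ cannot be exceeded even when only the weights and the mean of a normal $F_j$ are unknown.

Now apply the estimators of HH to (3.6). Their rate $s_n^{-1/2}$ for $\xi$ uses a frequency at which $\tilde P_0\asymp(s_n/n)^{1/2}$. By (2.2), the bias there has order $(s_n/n)^{(a_0/a_1-1)/2}$. Their rate $r_n^{-1/2}$ for $\zeta$ uses the $(r_n/n)$-quantile, as do Jochmans, Henry and Salanié (2017), and the bias there is $(r_n/n)^{b_0/b_1-1+o(1)}$. Balancing gives the best available exponents,

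$$
\theta_0^\circ=\frac12\Big(1-\frac{a_1}{a_0}\Big),\qquad \theta_1^\circ=\frac{b_0-b_1}{2b_0-b_1}.
$$

We have $\tau_0<a_1/a_0$ and $(1-\tau_1)/2=\theta_1^\circ$. Strict convexity of $\operatorname{artanh}$ on $[0,1)$ thus gives

$$
\theta_j>\frac{1-\tau_j}{2}\ge\theta_j^\circ,\qquad j=0,1 .
$$

| $(a_0,b_0)$ | $(a_1,b_1)$ | $\theta_0^\circ$ | $\theta_0$ | $\theta_1^\circ$ | $\theta_1$ |
|---|---|---|---|---|---|
| $(1,1)$ | $(0.9,0.9)$ | 0.050 | 0.500 | 0.091 | 0.500 |
| $(0.9,1)$ | $(0.72,0.8)$ | 0.100 | 0.257 | 0.167 | 0.274 |
| $(0.2,1)$ | $(0.05,0.5)$ | 0.375 | 0.389 | 0.333 | 0.337 |

The last row has the indices of the skew-normal pair simulated by HH. Theorems 3 and 4 apply to that pair. Its thin left tails violate (3.5), however, and a left-tail estimator of $\zeta$ can be faster there. $\square$

## 4. Quotients of sample means

### 4.1. A limit theorem

Let $\hat P_0,\hat P_1$ come from independent samples of non-random sizes $n_i\in[n/(2L),n]$. The model may depend on $n$ and need only satisfy A1. A non-random sequence of real functions $g=g_n$ is a *$j$-filter of order $\alpha\in(0,1/2)$* if, for some $\delta>0$ and $p>1$,

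$$
F_jg=O(n^{-1/2-\delta}),\quad |P_0g|=n^{-\alpha+o(1)},\quad P_0g^2=n^{o(1)},\quad P_0|g|^{2p}=O(n^{p-1-\delta}). \tag{4.1}
$$

**Lemma 7.** *If $g_j$ is a $j$-filter of order $\alpha_j$, the statistics (3.3) satisfy*

$$
(\hat\eta_j-\eta_j)/\hat\sigma_j\rightsquigarrow\mathcal N(0,1),\qquad \hat\sigma_j=n^{\alpha_j-1/2+o_P(1)} .
$$

*If such filters are given for both $j$, then (3.4) holds uniformly in $v$. Moreover, there is $\gamma_L>0$, depending only on $L$, such that with probability tending to one*

$$
v^\top\hat\Sigma v\ge\gamma_L(v_0^2\hat\sigma_0^2+v_1^2\hat\sigma_1^2)\quad\text{for all }v. \tag{4.2}
$$

### 4.2. Hermite functions

For $\beta,c>0$, the function

$$
m(v)=\frac{v-c(2\beta-v)}{v+c(2\beta-v)}
$$

is an increasing bijection from $(0,2\beta)$ to $(-1,1)$. A type $(a,b)$ with $b<2\beta$ has the *radius*

$$
\rho_*=\max\{-m(a),\,m(b)\}\in[0,1).
$$

Throughout this subsection, let $(\beta_n,c_n)\to(\beta,c)$ and write $\psi_k=\psi_k^{\beta_n,c_n}$. Let $H_n\in\mathcal G(a_n,b_n,L)$, where $(a_n,b_n)\to(a,b)$ and $0<a\le b<2\beta$. The radius $\rho_*$ is computed from the limits.

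**Theorem 8.**

1. *For every $\rho\in(\rho_*,1)$ there is $C$ such that $|H_n\psi_k|\le C\rho^{k/2}$ for all $k$ and all large $n$. For such $n$, the law $H_n$ has the density $\sum_k(H_n\psi_k)\psi_k\phi_{\beta_n}$, with convergence in $L^2(1/\phi_{\beta_n})$.*
2. *If $\rho_*>0$, then for every $\delta>0$ and every sequence $K=K_n\to\infty$,*

$$
\max_{K\le k\le(1+\delta)K}|H_n\psi_k|=\rho_*^{K/2}e^{o(K)} .
$$

Part 1 is a uniform version of classical estimates. Its proof rests on a form of the orthogonality relations of van Eijndhoven and Meyers (1990). Part 2 ensures that the denominator in (3.3) is large enough for some degree in every window.

**Lemma 9.** *Suppose in addition that $b\le\beta$, and let $k=k_n\to\infty$. Then $\log H_n\psi_k^2=o(k)$. For fixed $p\ge1$ and $w$ with $c(1-1/p)<w<1$,*

$$
H_n|\psi_k|^{2p}=O\big(\exp(2pk\operatorname{artanh}w)\big).
$$

### 4.3. Characteristic functions

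Lemma 7 also applies to components that are not of Gaussian type. Fix a model satisfying A1. Suppose that $q_j(t)=-\log|\tilde F_j(t)|$ is finite for large integers $t$, and that along the integers

$$
\liminf_{t\to\infty}\frac{q_1(t)}{\log t}>0,\qquad \frac{q_1(t+1)}{q_1(t)}\to1,\qquad \frac{q_1(t)}{q_0(t)}\to r\in(0,1). \tag{4.3}
$$

This holds, for example, for two stable, Student or logistic laws of the same shape when $F_0$ has the larger scale.

Let $t(x)$ be the largest integer $t\in[0,n^{\log n}]$ with $|\tilde P_0'(t)|\ge x$. Put $t_1=t(e^{-(\log n)^{1/2}})$, $t_2=t(e^{-(\log n)^{1/3}})$ and

$$
\xi'=\frac{\tilde P_1'(t_1)}{\tilde P_0'(t_1)},\qquad \hat r=\frac{\log|\tilde P_0'(t_2)|}{\log|\tilde P_1'(t_2)-\xi'\tilde P_0'(t_2)|},\qquad t_3=t(n^{-\hat r/2-\varepsilon}).
$$

**Theorem 10.** *Assume A1, (4.3) and $0<\varepsilon<(1-r)/2$. With $g_0(y)=\cos(t_3y-\arg\tilde P_0'(t_3))$ in (3.3),*

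$$
(\hat\eta_0-\xi)/\hat\sigma_0\rightsquigarrow\mathcal N(0,1),\qquad \hat\sigma_0=n^{-(1-r)/2+\varepsilon+o_P(1)} .
$$

Here (4.3) takes the place of the bias condition of HH, and their tail and localization conditions (4.7)–(4.10) are not needed. For the pair (3.6) we have $r=a_1/a_0$, and $\theta_0\to(1-r)/2$ as $b_0\to\infty$. The advantage over a single frequency therefore vanishes as the tail bound is removed.

## Appendix A: Proofs

Constants $C$ may change from line to line.

### A.1. Proofs of Section 4

*Proof of Lemma 7.* By A1 we have $L^{-1}P_0\le P_1\le LP_0$ as measures, $\eta_j\in[1/L,L]$ and $|\xi-\zeta|\ge1/L$. Hence the last two conditions in (4.1) also hold for $P_1$. By (2.2), $(P_ig_j)^2=o(P_ig_j^2)$ for $i=0,1$, and

$$
\hat\eta_j-\eta_j=\frac{W_j+(1-\eta_j)F_jg_j}{\hat P_0g_j},\qquad W_j=(\hat P_1-P_1)g_j-\eta_j(\hat P_0-P_0)g_j .
$$

Put $V_{jl}=P_1(g_jg_l)/n_1+\eta_j\eta_lP_0(g_jg_l)/n_0$. Then

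$$
V_{jj}=n^{-1+o(1)},\qquad \operatorname{Cov}(W_j,W_l)=V_{jl}+o\big((V_{jj}V_{ll})^{1/2}\big),\qquad F_jg_j=o(V_{jj}^{1/2}).
$$

Since $\alpha_j<1/2$, Chebyshev's inequality gives $\hat P_0g_j/P_0g_j\to_p1$ and $\hat\eta_j-\eta_j\to_p0$.

We have $n^{1-p}P_i|g_j|^{2p}/(P_ig_j^2)^p\to0$, so the summands of $W_j/V_{jj}^{1/2}$ satisfy the Lindeberg condition. By truncation, the same condition yields

$$
(\hat P_i-P_i)(g_jg_l)=o_P\big((P_ig_j^2\,P_ig_l^2)^{1/2}\big).
$$

With $u_j=v_j/P_0g_j$ and $S^2=\sum_ju_j^2V_{jj}$, it follows uniformly in $v$ that

$$
v^\top(\hat\eta-\eta)=u^\top W+o_P(S),\qquad v^\top\hat\Sigma v=u^\top Vu+o_P(S^2).
$$

Taking for $v$ a coordinate vector proves the assertions about a single filter.

For two filters, use the norm of $L^2(P_0)$. Since $|\xi-\zeta|\geq 1/L$,

$$
u^\top Vu\ge\frac{\|u_0g_0+u_1g_1\|^2+\|\xi u_0g_0+\zeta u_1g_1\|^2}{Ln}\ge2\gamma_LS^2
$$

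for some $\gamma_L>0$. This gives (4.2). It also shows that $u^\top W/(u^\top Vu)^{1/2}$ satisfies the Lindeberg condition along every sequence $v$, which proves (3.4). $\square$

For the next two proofs we record some consequences of Mehler's formula,

$$
\sum_k\rho^kh_k(x)h_k(x')=\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho xx'-\rho^2(x^2+x'^2)}{2(1-\rho^2)},\qquad |\rho|<1 .
$$

For given $(\beta,c)$, a change of variables shows that the $\psi_k$ form an orthonormal basis of $L^2(\phi_\beta)$. Thus the functions $\chi_k=\psi_k\phi_\beta$ form an orthonormal basis of $L^2(1/\phi_\beta)$. Write $v_\rho=m^{-1}(\rho)$, that is,

$$
\frac1{v_\rho}=\frac1{2\beta}\Big(1+\frac{1-\rho}{c(1+\rho)}\Big). \tag{A.1}
$$

For $0<\rho<1$, substitution in Mehler's formula gives

$$
\sum_k\rho^k\chi_k(y)\chi_k(y')=\frac{1}{2\pi\beta\sqrt{c(1-\rho^2)}}\exp\Big(-\frac{(y+y')^2}{4v_\rho}-\frac{(y-y')^2}{4v_{-\rho}}\Big).
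$$

The series converges pointwise and in the tensor square of $L^2(1/\phi_\beta)$. We first set $y=y'$, and then instead integrate against $e^{izy-i\bar zy'}$ with $z=t+iu$. This gives

$$
\sum_k\rho^k\chi_k(y)^2=C_1e^{-y^2/v_\rho},\qquad \sum_k\rho^k|\tilde\chi_k(z)|^2=C_2\exp(v_\rho u^2-v_{-\rho}t^2), \tag{A.2}
$$

where $C_1,C_2>0$ depend continuously on $(\beta,c,\rho)$.

*Proof of Theorem 8, part 1.* Work with $(\beta_n,c_n)$. Let $\mathcal F$ be the Hilbert space of entire functions with

$$
\|f\|^2=\iint|f(t+iu)|^2\exp(v_{-\rho}t^2-v_\rho u^2)\,dt\,du<\infty .
$$

Multiplication by $\exp((v_\rho+v_{-\rho})z^2/4)$ maps $\mathcal F$ isometrically onto the Fock space with weight $e^{-\nu|z|^2}$, where $\nu=(v_\rho-v_{-\rho})/2$. That space has the reproducing kernel $(\nu/\pi)e^{\nu z\bar w}$ (Bargmann, 1961). Hence the kernel of $\mathcal F$ has the diagonal $(\nu/\pi)\exp(v_\rho u^2-v_{-\rho}t^2)$.

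A kernel that is holomorphic in $z$ and antiholomorphic in $w$ is determined by its diagonal. By (A.2), the kernel of $\mathcal F$ is therefore

$$
\frac{\nu}{\pi C_2}\sum_k\rho^k\tilde\chi_k(z)\overline{\tilde\chi_k(w)} .
$$

If a reproducing kernel equals $\sum_ke_k(z)\overline{e_k(w)}$, then every element $f$ of its space can be written as $\sum_kx_ke_k$ with $\sum_k|x_k|^2=\|f\|^2$ (Steinwart and Christmann, 2008, Theorem 4.21).

Since $\rho>\rho_*$, the limiting parameters satisfy $v_{-\rho}<a$ and $v_\rho>b$. By G1, $\|\tilde H_n\|$ is thus bounded for large $n$. Consequently

$$
\tilde H_n=\sum_k\alpha_k\tilde\chi_k,\qquad \sum_k\rho^{-k}|\alpha_k|^2\le C .
$$

The series $\sum_k\alpha_k\chi_k$ converges in $L^2(1/\phi_{\beta_n})$, hence in $L^1$, and has Fourier transform $\tilde H_n$. So it is the density of $H_n$, and $\alpha_k=H_n\psi_k$. $\square$

*Proof of Theorem 8, part 2.* The upper bound follows from part 1. Since $\delta$ may be decreased arbitrarily, it suffices to show for every $\delta>0$ that

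$$
M_n:=\max_{K\le k\le(1+\delta)K}|\alpha_k|\rho_*^{-k/2}\ge e^{-o(K)} .
$$

We choose a point at which only the degrees in this window contribute to $\tilde H_n$. If $\rho_*=-m(a)$, put $\Gamma(s)=-v_{-\rho_*e^s}$. Otherwise put $\Gamma(s)=v_{\rho_*e^s}$. Here the limiting parameters are used. In both cases $\Gamma$ is smooth near $0$ and $\Gamma'(0)>0$. Define $x>0$ by

$$
x^2\,\Gamma'(0)=(1+\delta/2)K .
$$

In the first case let $z$ maximize $|\tilde H_n|$ on $[x,2x]$. Then (2.1) and G1 force $z/x\to1$. In the second case let $z\in\{ix,-ix\}$ maximize $\tilde H_n$. Either way, (2.1) gives

$$
|\tilde H_n(z)|=\exp\big(\Gamma(0)x^2/2+o(K)\big).
$$

For each small fixed $s$, (A.2) gives, uniformly in $k$,

$$
|\tilde\chi_k(z)|\le(\rho_*e^s)^{-k/2}\exp\big(\Gamma(s)x^2/2+o(K)\big).
$$

A Taylor expansion of $\Gamma$ now yields, with $C_3$ independent of $s$,

$$
\rho_*^{k/2}\frac{|\tilde\chi_k(z)|}{|\tilde H_n(z)|}\le\exp\Big(\frac s2\big((1+\delta/2)K-k\big)+C_3s^2K+o(K)\Big). \tag{A.3}
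$$

Fix a small $s_0>0$ with $C_3s_0\le\delta/8$. Use $s=-s_0$ for $k<K$ and $s=s_0$ for $k>(1+\delta)K$. For these $k$, the distance $\Delta=|k-(1+\delta/2)K|$ is at least $\delta K/2$. The exponent in (A.3) is therefore at most

$$
-s_0\Delta/4+o(K)\le-2s_1(k+K)+o(K)
$$

for some $s_1>0$. Part 1 gives $|\alpha_k|\rho_*^{-k/2}\le Ce^{s_1k}$. Thus these degrees contribute $o(1)$ to the identity $1=\sum_k\alpha_k\tilde\chi_k(z)/\tilde H_n(z)$.

For the remaining degrees use $s=0$. We obtain $1\le o(1)+(\delta K+1)M_ne^{o(K)}$, as required. $\square$

*Proof of Lemma 9.* Apply (A.1) and (A.2) with $\rho=(1-w)/(1+w)$ to get

$$
\psi_k(y)^2\le C\exp\Big(2k\operatorname{artanh}w+\Big(1-\frac w{c_n}\Big)\frac{y^2}{2\beta_n}\Big).
$$

For standard normal $N$ we have $e^{sy^2}=Ee^{\sqrt{2s}Ny}$. Hence G1 shows that $\int e^{sy^2}dH_n(y)$ is bounded for large $n$ whenever $0\le s<1/(2b)$. Since $p(1-w/c)<1$ and $b\le\beta$, the moment bound follows. Taking $p=1$ and $w$ arbitrarily small gives $H_n\psi_k^2\le e^{o(k)}$.

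For the reverse inequality, G1 on the real axis shows that the densities of the $H_n$ are uniformly Lipschitz. On the imaginary axis it shows that the $H_n$ are tight. Each density is therefore at least $1/C$ on some interval of length $1/C$ contained in $[-C,C]$. Uniformly on compact sets (Szegő, 1975, Section 8.22),

$$
h_k(x)e^{-x^2/4}=\Big(\frac2{\pi k}\Big)^{1/4}\Big(\cos\big(x\sqrt{k+1/2}-k\pi/2\big)+o(1)\Big).
$$

Integrating over that interval gives $H_n\psi_k^2\ge k^{-1/2}/C$ for large $n$. $\square$

*Proof of Theorem 10.* Condition on the indicators of $\{Z\in B_i\}$. By Hoeffding's inequality and a union bound, with probability tending to one,

$$
|\tilde P_i'(t)-\tilde P_i(t)|\le n^{-1/2}(\log n)^2\qquad\text{for all integers }0\le t\le n^{\log n},\quad i=0,1 .
$$

We work on this event. Let $x=x_n\to0$ with $x\ge n^{-1/2+\delta}$ for some $\delta>0$. By (4.3), $|\tilde P_0(t)|\sim\pi_0e^{-q_1(t)}$ along the integers. Hence $t(x)\to\infty$ and $|\tilde P_0(t(x))|\ge x/2$. The first condition in (4.3) gives $t(x)\le n^C$, so maximality implies $|\tilde P_0(t(x)+1)|\le2x$. The other two conditions now yield

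$$
|\tilde P_0(t(x))|=x^{1+o(1)},\qquad |\tilde F_0(t(x))|=x^{1/r+o(1)}. \tag{A.4}
$$

By (2.2) and (A.4), $|\xi'-\xi|\le\exp(-(\log n)^{1/2}/C)$. This is negligible compared with $|\tilde F_0(t_2)|$, so (2.2) and (A.4) give $\hat r\to r$. Applying (A.4) at $t_3$, we find

$$
|P_0g_0|=n^{-r/2-\varepsilon+o(1)},\qquad |F_0g_0|\le n^{-1/2-\varepsilon/r+o(1)} .
$$

Also $|g_0|\le1$, and $P_0g_0^2\to1/2$ because $\tilde P_0(2t_3)\to0$. Conditionally on the pilot sample, $g_0$ is thus a $0$-filter of order $r/2+\varepsilon$, and Lemma 7 applies. $\square$

### A.2. Proofs of Section 2

*Details for Example 1.* If $H=\mathcal N(0,a)*\mu$, then

$$
|\tilde H(t+iu)|\le e^{a(u^2-t^2)/2}\int e^{-uy}\,d\mu(y),\qquad H\cosh(x\,\cdot)=e^{ax^2/2}\,\mu\cosh(x\,\cdot).
$$

All three laws have this form; in the third case $\mu$ is an affine image of a half-normal law with squared scale $b-a$. This gives G1 and G3 in each case.

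For G2 in the first case, let $\mu$ be supported in $[-M,M]$. The function $e^{iMz}\tilde\mu(z)$ is bounded by $1$ in the upper half-plane and is at least $e^{-2M}$ at $z=i$. Subharmonicity of its log-modulus gives

$$
\int\frac{\log|\tilde\mu(t)|}{\pi(1+t^2)}\,dt\ge-2M .
$$

The integrand is non-positive. So for $x\ge1$ there is $t\in[x,x+\sqrt x]$ with $\log|\tilde\mu(t)|\ge-10\pi Mx^{3/2}$. As $t^2\le x^2+3x^{3/2}$, G2 holds for large $L$.

In the second case, apply this argument to the terms with the smallest variance. The other terms are negligible at the frequencies obtained. In the third case, either $\mu$ is a point mass or integration by parts gives $|\tilde\mu(t)|\asymp1/t$. $\square$

*Proof of Proposition 2.* By (2.1), A1 and A2,

$$
|\tilde P_0(t_x)|=e^{-a_1x^2/2+o(x^2)},\qquad P_0\cosh(x\,\cdot)=e^{b_0x^2/2+o(x^2)} .
$$

By (2.2) and G1, the errors in (2.3) are therefore at most

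$$
e^{-(a_0-a_1)x^2/2+o(x^2)}\quad\text{and}\quad e^{-(b_0-b_1)x^2/2+o(x^2)},
$$

respectively, uniformly over $\mathcal M(L)$. Identification follows from (2.2). $\square$

### A.3. Proofs of Section 3

*Proof of Theorem 3.* We first fix $\varepsilon_L$. Since $c_j=\kappa_j\ell(b_j)\le\kappa_j$, we have $2c_jd_j\le\kappa_j/\operatorname{artanh}\kappa_j<1$. The indices allowed by A2 form a compact set on which $c_j,d_j,A_j,\theta_j$ are continuous. We can therefore choose $\varepsilon_L$ so that, on this set and for $\varepsilon\le\varepsilon_L$,

$$
\varepsilon A_j<\theta_j,\qquad 2c_j(d_j+2\varepsilon)<1 . \tag{A.5}
$$

Take any sequence of models in $\mathcal M(L)$. Passing to subsequences, we may assume that its indices converge. We condition on the indicators of $\{Z\in B_i\}$. The samples are then independent and i.i.d. from the $P_i$. Outside an event of vanishing probability, $n_i\in[n/(2L),n]$ and the pilot sizes have order $n/\log n$.

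*Consistency of Step 1.* By G1,

$$
E|\tilde P_i'(z)-\tilde P_i(z)|^2\le e^{CU^2}\log n/n\qquad\text{for }|z|=3U.
$$

Cauchy's integral formula gives $\sup_{|z|\le2U}|\tilde P_i'(z)-\tilde P_i(z)|=O_P(n^{-1/3})$. This is negligible compared with $e^{-CU^2}$ for every $C$. The proof of Proposition 2 thus shows that $|\eta_j'-\eta_j|\le e^{-U^2/(3L)}$ with probability tending to one. Since $|1-\eta_j|\ge1/L$ and $T=o(U)$,

$$
\sup_{|z|\le2T}|\tilde F_j'(z)-\tilde F_j(z)|=O_P\big(e^{-U^2/(4L)}\big).
$$

By (2.1), $\hat a_j-a_j\to_p0$ and $\hat b_j-b_j\to_p0$.

After conditioning on the first pilot sample, we may therefore treat $\hat b_0,\hat c_j,\hat d_j$ as non-random sequences with the correct limits. From now on, the indices and the quantities derived from them denote the limiting values.

*The two radii.* Take $(\beta,c)=(b_0,c_j)$, so that $m(v)=(\ell(v)-c_j)/(\ell(v)+c_j)$. Then $-m(a_j)=m(b_j)=(1-\kappa_j)/(1+\kappa_j)$. By A2 and monotonicity of $m$, the radius of $F_{1-j}$ is $-m(a_1)$ if $j=0$, and $m(b_0)$ if $j=1$. The radii of $F_j$ and $F_{1-j}$ are therefore

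$$
\frac{1-\kappa_j}{1+\kappa_j}=e^{-1/d_j}\qquad\text{and}\qquad\frac{1-\tau_j\kappa_j}{1+\tau_j\kappa_j}=e^{-2A_j}, \tag{A.6}
$$

respectively, where the first is $0$ if $d_j=0$.

*Verification of (4.1).* Let $k$ range over the window (3.2). By Theorem 8 and (A.6), for some $\delta>0$,

$$
\max_k|F_j\psi_k|=O(n^{-1/2-\delta}),\qquad \max_k|F_{1-j}\psi_k|=n^{-\alpha_j+o(1)},
$$

where

$$
\alpha_j=(d_j+\varepsilon)A_j=\tfrac12-\theta_j+\varepsilon A_j\in(0,\tfrac12).
$$

Hence $\max_k|P_0\psi_k|=n^{-\alpha_j+o(1)}$. Lemma 9, applied to both components, gives $P_0\psi_k^2=n^{o(1)}$ uniformly in the window.

The window contains $O(\log n)$ degrees. By Chebyshev's inequality and a union bound, $\max_k|(P_0''-P_0)\psi_k|\le n^{-1/2+o(1)}$ with probability tending to one. On this event, the function selected in Step 2 satisfies $|P_0g_j|=n^{-\alpha_j+o(1)}$.

It remains to bound a higher moment. By (A.5), there is $c'>c_j$ with $2c'(d_j+2\varepsilon)<1$. Put $w=c'(1-1/p)$. As $p\downarrow1$,

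$$
2p(d_j+2\varepsilon)\operatorname{artanh}w\sim2c'(d_j+2\varepsilon)(p-1).
$$

The left side is thus strictly less than $p-1$ for some fixed $p>1$. Lemma 9 gives the last condition in (4.1), after decreasing $\delta$ if necessary.

Conditionally on both pilot samples, $g_j$ is therefore a $j$-filter of order $\alpha_j$. Lemma 7 proves part 1, and it also gives (4.2) and $\sqrt n\,\hat\sigma_j\to_p\infty$.

*The diagonal sequence.* For each large integer $M$, choose $\varepsilon^{(M)}\le\min(\varepsilon_M,1/M)$ with $\varepsilon^{(M)}A_j\le1/M$ on $\mathcal M(M)$. Run the procedure with this constant. Let $e_n(M)$ be the supremum, over integers $L\le M$, models in $\mathcal M(L)$, $j$ and $v$, of the sum of

- the Kolmogorov distance in (3.4),
- the probability that (4.2) fails,
- the probability that $|\log\hat\sigma_j/\log n+\theta_j|>2/M$ or $\sqrt n\,\hat\sigma_j<M$.

We have shown that $e_n(M)\to0$ for each $M$. Choose $M_n\to\infty$ so slowly that $e_n(M_n)\to0$, and put $\varepsilon_n=\varepsilon^{(M_n)}$. This proves part 2, again together with (4.2) and $\sqrt n\,\hat\sigma_j\to_p\infty$. $\square$

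*Proof of Theorem 4.* In both settings $\hat\sigma_j\to_p0$ and $\sqrt n\,\hat\sigma_j\to_p\infty$. The empirical distribution functions have sup-norm error $O_P(n^{-1/2})$, uniformly in the model. Since $\hat F_j=\hat P_0+\hat D/(1-\hat\eta_j)$, a Taylor expansion gives the first display, with remainder $O_P(n^{-1/2}+\hat\sigma_j^2)$.

By (2.1), there is $x=x(L)$ with $(F_0-F_1)\cosh(x\,\cdot)\ge1$. Integration by parts and the uniform Gaussian tail bound from G1 show that $\|D\|_\infty$ is bounded away from zero on $\mathcal M(L)$. Hence $\|\hat D\|_\infty/\|D\|_\infty\to_p1$, and the coverage follows from (3.4).

The same lower bound shows that $\Lambda(B)$ is estimated with error $O_P(n^{-1/2})$. Differentiating (2.2) gives

$$
J=\frac1{(\xi-\zeta)^2}\Big((\zeta-1)\frac{1-\pi(B)}{1-\pi_0},\ (1-\xi)\frac{\pi(B)}{\pi_0}\Big)^\top .
$$

Both entries are bounded away from zero and infinity in modulus, and $\hat J-J\to_p0$. By (4.2), $J^\top\hat\Sigma J$ has order $\max_j\hat\sigma_j^2$ and is asymptotically equivalent to $\hat J^\top\hat\Sigma\hat J$. Finally,

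$$
\hat\pi(B)-\pi(B)=J^\top(\hat\eta-\eta)+o_P(\max_j\hat\sigma_j),
$$

so (3.4) with $v=J$ proves part 2. $\square$

*Proof of Theorem 5.* We move a truncated Hermite expansion of $f_{1-j}$ into $f_j$ and compensate in the weights.

Choose $\beta\in(b_0/2,b_0)$, and then $c$ such that $-m(a_j)=m(b_j)$. As $\beta\uparrow b_0$, the radii of $F_j$ and $F_{1-j}$ tend to the values in (A.6), the first of which is positive. Take $\rho$ slightly below the radius of $F_j$, and $\bar\rho$ slightly above that of $F_{1-j}$. We can fix these parameters so that $0<\rho<\bar\rho<1$ and

$$
a_j<v_{-\rho}<v_\rho<b_j,\qquad \frac12\Big(1-\frac{\log\bar\rho}{\log\rho}\Big)<\theta .
$$

Put

$$
K=\Big\lceil\frac{\log n}{\log(1/\rho)}\Big\rceil,\qquad \delta_n=\frac{(\rho/\bar\rho)^{K/2}}{\log n}.
$$

Then $\delta_n\to0$ and $n^\theta\delta_n\to\infty$.

By Theorem 8, $f_{1-j}=\sum_k\alpha_k\chi_k$ with $|\alpha_k|\le C\bar\rho^{k/2}$. Let $S=\sum_{k<K}\alpha_k\chi_k+\nu_n\chi_0$, with $\nu_n$ chosen so that $\int S=1$. The $L^1$-norm is dominated by the norm of $L^2(1/\phi_\beta)$, so $|\nu_n|\le C\bar\rho^{K/2}$. Consequently

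$$
\int(S-f_{1-j})^2/\phi_\beta\le C\bar\rho^K . \tag{A.7}
$$

The Cauchy–Schwarz inequality and (A.2) give

$$
\delta_n|S(y)|\le\frac{C}{\log n}e^{-y^2/(2v_\rho)},\qquad \delta_n|\tilde S(t+iu)|\le\frac{C}{\log n}e^{(v_\rho u^2-v_{-\rho}t^2)/2}. \tag{A.8}
$$

Define $f_j^*=(1-\delta_n)f_j+\delta_nS$, and leave $f_{1-j}$ and the law of $Z$ unchanged. By (3.5) and (A.8), $f_j^*\ge f_j/2$ for large $n$. Thus $f_j^*$ is a probability density and satisfies G3 with $\omega+\log2$ in place of $\omega$. Since $v_{-\rho}>a_j$ and $v_\rho<b_j$, the second bound in (A.8) gives G1 and G2 with the same replacement. Hence $F_j^*\in\mathcal G(a_j,b_j,L+1)$.

Let $w(z)$ be the weight of $F_{1-j}$ in (1.1), and replace it by $w^*=(w-\delta_n)/(1-\delta_n)$. For large $n$ this defines a model $\mathsf P_n\in\mathcal M(L+1)$. Its conditional densities satisfy

$$
f^*(y|z)-f(y|z)=\delta_n(1-w^*(z))\big(S(y)-f_{1-j}(y)\big).
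$$

Since $\beta<b_0$, (3.5) and the assumption on $\lambda$ give $f(y|z)\ge\phi_\beta(y)/C$. By (A.7),

$$
\chi^2(\mathsf P_n,\mathsf P)\le C\delta_n^2\bar\rho^K=\frac{C\rho^K}{(\log n)^2}\le\frac{C}{n(\log n)^2}.
$$

The $\chi^2$-divergence of the $n$-fold products is $(1+\chi^2(\mathsf P_n,\mathsf P))^n-1\to0$, so their total variation distance tends to zero.

Finally, let $w_i=E(w(Z)\mid Z\in B_i)$, so that $\eta_j=w_1/w_0$. Then

$$
\eta_j^*-\eta_j=\frac{\delta_n(w_1-w_0)}{w_0(w_0-\delta_n)},\qquad |\pi^*(B)-\pi(B)|\ge\delta_n\inf_z(1-w(z)),
$$

and (A.7) gives $\|F_j^*-F_j\|_\infty\sim\delta_n\|F_1-F_0\|_\infty$. All three differences are at least $\delta_n/C$, which completes the proof. $\square$
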